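\documentclass[11pt,a4paper,oneside,DIV=12,headings=small]{scrartcl}
\usepackage[english]{babel}
\usepackage{microtype}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\capa}{cap}
\newcommand{\deri}{\,\mathrm{d}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Limits of mixed control with local dampers}
\author{Claude}
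\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all modes are weighted equally, the $p$--mixed $H_2$ norm of a vibrational system is minimized by a modal damping matrix, which is in general dense. We determine how much is lost if the damping is passive and spatially local. For the uniform chain of $n$ masses with fixed ends, the least squared norm over positive semidefinite damping matrices of bandwidth $R\ge1$ is asymptotic to
\[
\sqrt{2p(1+p)}\,\Big(\tfrac1\pi\, n\log n+\beta\, n^{5/4}R^{-1/4}\Big),\qquad \beta=0.618\ldots,
\]
uniformly in $R$ and $p$. So a bandwidth of order $n/\log^4 n$ is necessary and sufficient to come within a constant factor of the modal optimum. On the uniform $n\times n$ lattice, dampers of fixed positive range lose a factor of order $\sqrt{\log\log n}$, and we find the leading constant of their optimal cost. On every spring network with equal masses we give explicit grounded dampers whose squared norm is at most twice that of the best grounded dampers.
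\end{abstract}

\section{Introduction}
\label{sec:intro}
The subject of this paper is the choice of the damping matrix in the vibrational system
\begin{equation}
\label{eq:main}
M\ddot q+D\dot q+Kq=B_2u,\qquad q(0)=q_0,\quad \dot q(0)=\dot q_0 .
\end{equation}
All matrices are real. The mass matrix $M$ is diagonal and positive definite, the stiffness matrix $K$ is symmetric positive definite, and $D$ is symmetric positive semidefinite, which we write as $D\ge0$. Put
\[
\Omega=(M^{-1/2}KM^{-1/2})^{1/2},\qquad \widetilde D=M^{-1/2}DM^{-1/2},\qquad
A=\begin{bmatrix}0&\Omega\\-\Omega&-\widetilde D\end{bmatrix}.
\]

Naki\'c, Tomljanovi\'c and Truhar \cite{NTT} introduced the $p$--mixed $H_2$ norm, which accounts for both the disturbance $u$ and the initial data. When the output is the energy and all modes have the same weight, its square is, up to normalization,
\begin{equation}
\label{eq:J}
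J_p(D)=\Tr X,\quad\text{where}\quad AX+XA^*=-\begin{bmatrix}pI&0\\0&I\end{bmatrix}.
\end{equation}
We take $0<p\le1$ and set $J_p(D)=\infty$ if $A$ is not stable. With the constants
\[
c_p=\sqrt{2p(1+p)},\qquad s_p=\sqrt{2(1+p)/p},
\]
the main theorem of \cite{NTT} says that
\begin{equation}
\label{eq:free}
\min_{D\ge0}J_p(D)=c_p\Tr\Omega^{-1},
\end{equation}
and that $\widetilde D=s_p\Omega$ is the only minimizer. The case $p=1$ is the average total energy, for which this result is due to Cox, Naki\'c, Rittmann and Veseli\'c \cite{CNRV}; see also \cite{Nakic,Ves}.

For a chain of masses, the minimizer requires a damper between every two masses. The external dampers in the examples of \cite{NTT} join a mass either to the ground or to its neighbour. We ask how far the lower bound in \eqref{eq:free} can be raised when only such short dampers are allowed, in any number and with any viscosities.

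Restricted problems of this kind are not convex and can have several local minima \cite{CNRV}. For a single damper the trace is known explicitly, and Truhar and Veseli\'c \cite{TV} use this to study long uniform chains. For several dampers, recent work develops numerical methods \cite{TT,UGT,NT}, which do not certify global optimality. The closest results on locality that we know concern vehicle formations, where the position feedback is also designed and the criteria are different. Bamieh, Jovanovi\'c, Mitra and Patterson \cite{BJMP} found limitations of local feedback that depend on the lattice dimension, assuming translation invariant gains. Lin, Fardad and Jovanovi\'c \cite{LFJ} let the gains vary along a chain. For second order dynamics they obtain a convex problem when the position gains are symmetric and the velocity gain is uniform, and they treat nonsymmetric gains by continuation.

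Our lower bounds hold for all local $D\ge0$, with no invariance or regularity assumption, and they are matched by explicit designs. For unit masses and springs and a fixed boundary, the leading behaviour of $\inf J_p/c_p$ as $n\to\infty$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
 & grounded dampers & dampers of fixed range & all $D\ge0$\\ \hline
chain of $n$ masses & $\frac\pi8\,n^{3/2}$ & $\beta R^{-1/4}\,n^{5/4}$ & $\frac1\pi\,n\log n$\\ \hline
$n\times n$ lattice & $n^2\big(\frac{\log n}{2\pi}\big)^{1/2}$ & $n^2\big(\frac{\log\log n}{2\pi\alpha}\big)^{1/2}$ & order $n^2$\\ \hline
cube of side $n$, $d\ge3$ & order $n^d$ & order $n^d$ & order $n^d$\\ \hline
\end{tabular}
\end{center}
The last column is \eqref{eq:free}. In the middle column, grounded and nearest neighbour dampers are among those allowed, $R$ is the bandwidth, and $\alpha$ is a capacity that depends on the shape of the dampers. For the chain we obtain one asymptotic formula for all $1\le R\le n$. Its order of magnitude persists for arbitrary masses and stiffnesses that are bounded above and below. For grounded dampers we determine the optimum within a factor $2$ on every spring network with equal masses.

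Throughout, $D$ is the total damping. Hence internal damping of Rayleigh type is covered by the lower bounds of the middle column. Internal damping proportional to the critical damping is not local and is not covered. We also do not treat criteria that weight only a part of the spectrum.

Section~\ref{sec:bounds} contains the two inequalities on which the paper rests. Section~\ref{sec:grounded} applies them to grounded dampers, and Section~\ref{sec:local} adapts the lower bound to lattices. The chain is treated in Section~\ref{sec:chain} and the square lattice in Section~\ref{sec:square}. Section~\ref{sec:examples} gives two examples.

\section{Two-sided bounds for the mixed norm}
\label{sec:bounds}
In this section $M=I$, so that $K=\Omega^2$. The general case follows by replacing $K$ and $D$ with $\Omega^2$ and $\widetilde D$. We write $[F,K]=FK-KF$, and $\norm{\cdot}_{\mathrm F}$ is the Frobenius norm.

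Assume that $A$ is stable. Let $Y$ be the matrix solution of
\begin{equation}
\label{eq:Y}
\ddot Y+D\dot Y+KY=0,\qquad Y(0)=0,\quad\dot Y(0)=I,
\end{equation}
and put
\[
P=\int_0^\infty YY^*\deri t,\qquad S=\int_0^\infty Y\dot Y^*\deri t,\qquad V=\int_0^\infty\dot Y\dot Y^*\deri t .
\]

\begin{proposition}
\label{pro:id}
The matrix $S$ is skew--symmetric, $\int_0^\infty\norm{\Omega Y}_{\mathrm F}^2\deri t=\Tr V$, and
\begin{gather}
J_p(D)=2(1+p)\Tr V+\tfrac p2\Tr(DK^{-1}),\label{eq:split}\\
I=DV+VD+KS-SK,\label{eq:balance}\\
2\Tr(VDV)\le\Tr V.\label{eq:VDV}
\end{gather}
\end{proposition}
\begin{proof}
For a free motion $q$, the derivative of $q^*\dot q+\frac12q^*Dq$ is $\norm{\dot q}^2-\norm{\Omega q}^2$. Hence
\begin{equation}
\label{eq:virial}
\int_0^\infty\norm{\Omega q}^2\deri t=\int_0^\infty\norm{\dot q}^2\deri t+q_0^*\dot q_0+\tfrac12q_0^*Dq_0 .
\end{equation}
Applied to the columns of $Y$, this gives $\int_0^\infty\norm{\Omega Y}_{\mathrm F}^2\deri t=\Tr V$.

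Let $U(t)=\int_t^\infty Y(s)\Omega\deri s$. Integration of \eqref{eq:Y} shows that $U$ solves the same differential equation, with $U(0)=\Omega^{-1}$ and $\dot U(0)=0$. Therefore
\[
\ee^{At}=\begin{bmatrix}\Omega U&\Omega Y\\ \dot U&\dot Y\end{bmatrix},\qquad
J_p(D)=p\int_0^\infty\big(\norm{\Omega U}_{\mathrm F}^2+\norm{\dot U}_{\mathrm F}^2\big)\deri t+2\Tr V .
\]
The matrix $Y(t)$ is symmetric, because its Laplace transform is $(s^2I+sD+K)^{-1}$. So $\norm{\dot U}_{\mathrm F}=\norm{Y\Omega}_{\mathrm F}=\norm{\Omega Y}_{\mathrm F}$, and \eqref{eq:virial} for the columns of $U$ yields \eqref{eq:split}.

Integrating the derivative of $YY^*$ gives $S+S^*=0$. Multiply \eqref{eq:Y} on the right by $\dot Y^*$, add the transpose and integrate; this is \eqref{eq:balance}. Multiplying by $Y^*$ instead and integrating by parts gives $V=KP-DS$. Since $KPK$ is symmetric,
\[
\Tr(VKS)=\Tr(KPKS)-\Tr(DSKS)=\Tr(DSKS^*)\ge0 .
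\]
By \eqref{eq:balance} we have $\Tr V=2\Tr(VDV)+2\Tr(VKS)$, and \eqref{eq:VDV} follows.
\end{proof}

\begin{theorem}
\label{thm:two}
Let $M=I$, $D\ge0$ and $0<p\le1$.
\begin{enumerate}
\item[(a)] If $D$ is positive definite, then
$J_p(s_pD)\le\frac{c_p}2\big(\Tr D^{-1}+\Tr(DK^{-1})\big)$.
\item[(b)] Let $F$ be symmetric and let $N$ be a matrix for which $[F,K]-N$ is symmetric. Suppose that $\lambda>0$ and $\delta\ge0$ satisfy
\[
\Tr(DF^2)\le\lambda^2\Tr(DK^{-1}),\qquad \norm{Nq}\le\delta\norm{\Omega q}\quad\text{for all }q .
\]
Then
\[
J_p(D)\ge\frac{c_p\Tr F}{\lambda+\delta/2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Positive definite damping makes $A$ stable. By the Cauchy--Schwarz inequality and \eqref{eq:VDV},
\[
(\Tr V)^2\le\Tr D^{-1}\,\Tr(VDV)\le\tfrac12\Tr D^{-1}\,\Tr V .
\]
So \eqref{eq:split} gives $J_p(D)\le(1+p)\Tr D^{-1}+\frac p2\Tr(DK^{-1})$. Now replace $D$ by $s_pD$.

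(b) We may assume that $A$ is stable. By \eqref{eq:balance} and the skew--symmetry of $S$,
\[
\Tr F=2\Tr(FDV)+\Tr([F,K]S)=2\Tr(FDV)+\Tr(NS).
\]
For the first term we use \eqref{eq:VDV}, and then the arithmetic--geometric mean inequality in \eqref{eq:split}:
\[
2\Tr(FDV)\le2\big(\Tr(DF^2)\Tr(VDV)\big)^{1/2}\le\lambda\big(2\Tr V\,\Tr(DK^{-1})\big)^{1/2}\le\frac{\lambda J_p(D)}{c_p}.
\]
For the second term, since $c_p\le1+p$,
\[
\Tr(NS)\le\delta\int_0^\infty\norm{\dot Y}_{\mathrm F}\norm{\Omega Y}_{\mathrm F}\deri t\le\delta\Tr V\le\frac{\delta J_p(D)}{2(1+p)}\le\frac{\delta J_p(D)}{2c_p}.\qedhere
\]
\end{proof}

\begin{remark}
The choice $F=\Omega^{-1}$, $N=0$ gives back the lower bound in \eqref{eq:free}. The term $\Tr(DK^{-1})$ of \eqref{eq:split} already appears, mode by mode, in the proof in \cite{NTT}. Both parts of Theorem~\ref{thm:two} have relatives in probability. Part (a) resembles the fact that a skew perturbation of a reversible diffusion cannot increase asymptotic variances \cite{DLP}. Part (b) resembles the variational lower bounds for such variances \cite{KLO}.
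\end{remark}

\section{Grounded dampers}
\label{sec:grounded}
\begin{definition}
A positive definite matrix $K$ describes a \emph{spring network} if $k_{ij}:=-K_{ij}\ge0$ for $i\ne j$ and all row sums of $K$ are nonnegative. We write $\gamma_i=(K^{-1})_{ii}$. The set of diagonal matrices $D\ge0$, which correspond to grounded dampers, is denoted by $\DD_0$.
\end{definition}

\begin{theorem}
\label{thm:ground}
Let $M=I$, let $K$ describe a spring network with $n$ masses, and let $\Sigma=\sum_i\sqrt{\gamma_i}$. Then $D_*=s_p\diag(\gamma_1^{-1/2},\dots,\gamma_n^{-1/2})$ satisfies
\[
\tfrac12\,c_p\Sigma\le\inf_{D\in\DD_0}J_p(D)\le J_p(D_*)\le c_p\Sigma .
\]
If every nonzero $k_{ij}$ is at least $\kappa>0$, then the factor $\frac12$ can be replaced by $1-2\mu^{-1/2}$, where $\mu=\sqrt\kappa\,\Sigma/n$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:two}(a).

Put $\Gamma=K^{-1}$. The discrete maximum principle gives $0\le\Gamma_{ij}\le\min(\gamma_i,\gamma_j)$. Since $(K\Gamma)_{ii}=1$ and the row sums of $K$ are nonnegative,
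\begin{equation}
\label{eq:maxpr}
\sum_{j\ne i}k_{ij}(\gamma_i-\gamma_j)_+\le\sum_{j\ne i}k_{ij}(\gamma_i-\Gamma_{ij})\le1 .
\end{equation}
For $t\ge0$ let $F=\diag(f_i)$ with $f_i=(\sqrt{\gamma_i}-t)_+$. Then $\Tr F\ge\Sigma-nt$, and $\lambda=1$ is admissible for every $D\in\DD_0$. Define
\[
(Nq)_i=2\sum_{j\ne i}k_{ij}(f_i-f_j)_+(q_i-q_j).
\]
The off-diagonal entries of $[F,K]-N$ are $k_{ij}|f_i-f_j|$, so this matrix is symmetric. Each spring occurs in at most one row of $N$. The Cauchy--Schwarz inequality in each row therefore gives
\[
\norm{Nq}^2\le4\zeta\,q^*Kq,\qquad \zeta=\max_i\sum_{j\ne i}k_{ij}(f_i-f_j)_+^2 .
\]
By Theorem~\ref{thm:two}(b), $J_p(D)\ge c_p(\Sigma-nt)/(1+\sqrt\zeta)$.

For $t=0$ we have $(f_i-f_j)_+^2\le(\gamma_i-\gamma_j)_+$, so $\zeta\le1$ by \eqref{eq:maxpr}. This proves the first claim.

Now let $t>0$, and suppose that $k_{ij}>0$ and $f_i>f_j$. Then $\sqrt{\gamma_i}>t$, so $f_i-f_j\le(\gamma_i-\gamma_j)/t$. Also $\gamma_i-\gamma_j\le1/\kappa$ by \eqref{eq:maxpr}. Using \eqref{eq:maxpr} once more we get $\zeta\le1/(\kappa t^2)$. The choice $t=\sqrt{\mu/\kappa}$ gives the factor $(1-\mu^{-1/2})/(1+\mu^{-1/2})\ge1-2\mu^{-1/2}$.
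\end{proof}

By the \emph{uniform lattice} we mean the system with unit masses at the sites of $\{1,\dots,n\}^d$ and unit springs between nearest neighbours in $\Z^d$, all other sites being fixed. From now on $n$ denotes the side length. The relation $x\sim y$ means $x/y\to1$ as $n\to\infty$, and $x\asymp y$ means that $x/y$ stays between two positive constants.

\begin{corollary}
\label{cor:ground}
For the uniform lattice, $c_p^{-1}\inf_{\DD_0}J_p$ is asymptotic to $\frac\pi8n^{3/2}$ if $d=1$, and to $n^2\sqrt{(\log n)/(2\pi)}$ if $d=2$. For fixed $d\ge3$ it is of order $n^d$, as is $\Tr\Omega^{-1}$.
\end{corollary}
\begin{proof}
For $d=1$ we have $\gamma_i=i(n+1-i)/(n+1)$ and $\int_0^1\sqrt{x(1-x)}\deri x=\pi/8$.

For $d=2$, the Green function increases with the domain, and at the centre of a disc of radius $r$ it equals $\frac1{2\pi}\log r+O(1)$ in our normalization \cite[Chapter~4]{LL}. So, if $r_x$ is the distance from $x$ to the fixed sites,
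\begin{equation}
\label{eq:green2}
\tfrac1{2\pi}\log r_x-O(1)\le\gamma_x\le\tfrac1{2\pi}\log n+O(1).
\end{equation}
In both cases $\Sigma$ has the stated asymptotics and $\mu\to\infty$.

For $d\ge3$ the $\gamma_x$ are bounded by transience, while $\Tr\Omega^{-1}\ge n^d/\sqrt{4d}$. The claim follows from \eqref{eq:free} and the upper bound in Theorem~\ref{thm:ground}.
\end{proof}

\begin{remark}
The proof of \eqref{eq:free} in \cite{NTT} gives the finer estimate
\[
J_p(D)\ge\sum_l\Big(\frac{1+p}{d_l}+\frac{p\,d_l}{2\omega_l^2}\Big),
\]
where $\omega_l$ are the undamped frequencies and $d_l$ are the diagonal entries of $D$ in the modal basis. This is too weak for Corollary~\ref{cor:ground}. On the chain, $D=n^{-3/4}I+n^{5/4}e_1e_1^*\in\DD_0$ has $d_l=n^{-3/4}+\frac{2n^{5/4}}{n+1}\sin^2\frac{\pi l}{n+1}$, and the right hand side is only $O(n^{5/4})$. The modal estimate ignores the time that a wave needs to reach the strong damper. This is why we use matrices $F$ that do not commute with $K$.
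\end{remark}

\section{Local dampers on a lattice}
\label{sec:local}
Let $d\in\{1,2\}$ and $B=\{1,\dots,n\}^d$. Give $\Z^d$ masses $m_x$ and nearest neighbour springs $k_{xy}$, all in $[1/\Lambda,\Lambda]$, and fix the sites outside $B$. Vectors in $\R^B$ are extended by zero. Put
\begin{gather*}
\norm u^2=\sum_xm_xu(x)^2,\qquad \En(u)=\sum_{\{x,y\}}k_{xy}\big(u(x)-u(y)\big)^2,\\
(Lu)(x)=\frac1{m_x}\sum_yk_{xy}\big(u(x)-u(y)\big).
\end{gather*}
The operator $L$ is bounded and selfadjoint with respect to this norm, and its quadratic form is $\En$. Its compression to $B$ is $M^{-1}K$.

A \emph{cutoff} is a function $\chi\colon\Z^d\to[0,1]$ that vanishes outside $B$, satisfies $|\chi(x)-\chi(y)|\le C_0/n$ for neighbours $x,y$, and satisfies $|L\chi|\le C_0/n^2$. We identify $\chi$ with the operator of multiplication by $\chi$.

\begin{proposition}
\label{pro:local}
Let $F=\sum_\nu\chi_\nu T_\nu\chi_\nu$ be a finite sum, where the $\chi_\nu$ are cutoffs and the $T_\nu$ are bounded real Borel functions of $L$. Let $D=\sum_lg_lg_l^*$, where $g_l$ is supported in $Q_l\subset B$, and let $\lambda>0$. Suppose that for every $l$ and every $z$ with $\norm z\le1$ there is $w\in\R^B$ such that
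\begin{equation}
\label{eq:ext}
w=Fz\ \text{ on }Q_l,\qquad\En(w)\le\lambda^2 .
\end{equation}
Then, with $C$ depending only on $C_0$ and $\Lambda$,
\[
J_p(D)\ge\frac{c_p\Tr F}{\lambda+Cn^{-1}\sum_\nu\norm{T_\nu}} .
\]
\end{proposition}
\begin{proof}
We apply Theorem~\ref{thm:two}(b) to $\Omega^2$, $\widetilde D$, the symmetric matrix $\widetilde F=M^{1/2}FM^{-1/2}$, and $N=[\widetilde F,\Omega^2]$.

By \eqref{eq:ext}, $(g_l^*Fz)^2=(g_l^*w)^2\le\lambda^2g_l^*K^{-1}g_l$. The supremum of the left hand side over $z$ is the squared Euclidean norm of $\widetilde FM^{-1/2}g_l$. Summing over $l$ gives
\[
\Tr(\widetilde D\widetilde F^2)\le\lambda^2\Tr(DK^{-1})=\lambda^2\Tr(\widetilde D\Omega^{-2}).
\]

The commutator $[F,M^{-1}K]$ is the compression of $[F,L]$ to $B$. So it remains to prove, for one term $\chi T\chi$, that
\begin{equation}
\label{eq:comm}
\norm{[L,\chi T\chi]u}\le Cn^{-1}\norm T\,\En(u)^{1/2},\qquad u\in\R^B .
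\end{equation}
Let $\norm u_*^2=\En(u)+n^{-2}\norm u^2$. The identity
\[
([L,\chi]u)(x)=(L\chi)(x)\,u(x)+\frac1{m_x}\sum_yk_{xy}\big(\chi(x)-\chi(y)\big)\big(u(y)-u(x)\big)
\]
shows that $\norm{[L,\chi]u}\le Cn^{-1}\norm u_*$ for all square summable $u$. The product rule gives $\norm{\chi u}_*\le C\norm u_*$. Since $T$ commutes with $L$, we have $\norm{Tu}_*\le\norm T\norm u_*$ and
\[
[L,\chi T\chi]=[L,\chi]T\chi+\chi T[L,\chi].
\]
Finally, $\norm u_*^2\le C\En(u)$ on $\R^B$ by the Poincar\'e inequality. Together these facts give \eqref{eq:comm}.
\end{proof}

For the uniform lattice, $L$ is the Fourier multiplier with symbol $\sigma(\theta)=\sum_{j=1}^d|\ee^{\ii\theta_j}-1|^2$. We write $\av f$ for the mean of $f$ over $[-\pi,\pi]^d$. If $T$ has symbol $f$, then
\begin{equation}
\label{eq:mult}
\Tr(\chi T\chi)=\av f\sum_x\chi(x)^2,\qquad\norm{Tz}_\infty^2\le\av{f^2}\norm z^2 .
\end{equation}

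\section{Banded damping of the $n$-mass oscillator}
\label{sec:chain}
In this section $d=1$ and $\nabla u(j)=u(j+1)-u(j)$. For $1\le R\le n$ let
\[
\DD_R=\{D\ge0\colon D_{ij}=0\text{ for }|i-j|>R\}.
\]
This class contains every arrangement of grounded dampers and dampers between masses at distance at most $R$. It also contains mechanisms with levers. By Cholesky elimination, each $D\in\DD_R$ is a sum of matrices $gg^*$ with $g$ supported on at most $R+1$ consecutive sites.

The uniform chain has frequencies $2\sin\frac{\pi l}{2(n+1)}$, $l=1,\dots,n$, so
\begin{equation}
\label{eq:freechain}
\Tr\Omega^{-1}=\tfrac1\pi n\log n+O(n).
\end{equation}

\begin{theorem}
\label{thm:chain}
Let $\beta=\int_0^1(x(1-x))^{1/4}\deri x=0.618\ldots$ For the uniform chain,
\[
\inf_{D\in\DD_R}J_p(D)=(1+o(1))\,c_p\Big(\frac{n\log n}\pi+\beta\,\frac{n^{5/4}}{R^{1/4}}\Big)\qquad(n\to\infty),
\]
uniformly in $1\le R\le n$ and $0<p\le1$. The same formula holds if only grounded dampers and dampers between two masses at distance at most $R$ are allowed.
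\end{theorem}
\begin{proof}
Let $R=R(n)$ be an arbitrary sequence and put $\rho=(n/R)^{1/4}$. The parameter $p$ will enter the estimates only through the factor $c_p$. For a fixed number $h>0$ define
\begin{equation}
\label{eq:par}
\gamma=hn,\qquad\varphi=(\gamma/R)^{1/4}=h^{1/4}\rho,\qquad a=\frac\varphi{2\gamma},\qquad b=\frac{R\varphi}2,\qquad f_0=\frac1{a+b\sigma}.
\end{equation}
Then $4ab=\varphi^{-2}$ and $a/b=1/(\gamma R)\to0$. The formula $\av{f_0}=(a^2+4ab)^{-1/2}$ and its derivatives with respect to $a$ and $b$ give
\begin{equation}
\label{eq:mom}
\av{f_0}\sim\varphi,\qquad\av{f_0^2}\sim\gamma,\qquad\av{\sigma f_0^2}\sim1/R .
\end{equation}

\emph{Step 1: the matrix $F$.}
If $R>n/\log n$, then $\rho=o(\log n)$ and the lower bound follows from \eqref{eq:free} and \eqref{eq:freechain}. So in Steps 1 and 2 we assume $R\le n/\log n$. In particular $\rho\to\infty$.

Fix $\varepsilon>0$. Choose finitely many disjoint closed intervals $I_\nu\subset(0,1)$ and smooth functions $\psi_\nu\colon\R\to[0,1]$ supported in $I_\nu$ such that, with $h_\nu=\min_{I_\nu}x(1-x)$,
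\[
\sum_\nu\int\psi_\nu^2\ge1-\varepsilon,\qquad\sum_\nu h_\nu^{1/4}\int\psi_\nu^2\ge(1-\varepsilon)\beta .
\]
The functions $\chi_\nu(i)=\psi_\nu(i/n)$ are cutoffs. Let $\eta=(\log n)/R$. Using \eqref{eq:par} with $h=h_\nu$, let $T_\nu$ have the symbol
\[
f(\theta)=\begin{cases}f_0(\theta),&|\theta|\le\eta,\\ \sigma(\theta)^{-1/2},&\eta<|\theta|\le\pi,\end{cases}
\]
where the second range may be empty. Put $F=\sum_\nu\chi_\nu T_\nu\chi_\nu$. Note that
\begin{equation}
\label{eq:Tsmall}
\norm{T_\nu}=O(1/a+1/\eta)=O(n/\rho+R)=o(n).
\end{equation}
The range $|\theta|>\eta$ contributes $O(1/(b\eta))=o(1)$ to $\av{f_0}$. Since $\sigma(\theta)\le\theta^2$, it contributes at least $\frac1\pi\log(1/\eta)$ to $\av f$. Moreover,
\[
\log(1/\eta)=\log n-4\log\rho-\log\log n=\log n-o(\rho+\log n).
\]
So \eqref{eq:mult} and \eqref{eq:mom} give
\begin{equation}
\label{eq:trF}
\Tr F\ge(1-\varepsilon-o(1))\,n\big(\beta\rho+\tfrac1\pi\log n\big).
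\end{equation}

\emph{Step 2: condition \eqref{eq:ext} holds with $\lambda=1+o(1)$.}
Let $Q=\{i,\dots,i+R\}\subset B$ and $\norm z\le1$. All error terms below are uniform in $Q$ and $z$. For large $n$, the set $Q$ meets the support of at most one $\chi_\nu$. If it meets none, take $w=0$. Otherwise drop the index $\nu$. On $Q$ we have $Fz=\chi v$, where $v=T\chi z$.

Split $\chi z=z_0+z_1$ into its parts with frequencies $|\theta|\le\eta$ and $|\theta|>\eta$, and let $v_0=Tz_0$ and $v_1=Tz_1$. Then $\norm{z_0}^2+\norm{z_1}^2\le1$.

Put $\xi=\nabla v_0(i)$. The numbers $v_0(i)/\sqrt\gamma$ and $\sqrt R\,\xi$ are obtained by applying to $z_0$ the multipliers $f_0/\sqrt\gamma$ and $\sqrt R\,(\ee^{\ii\theta}-1)f_0$ and evaluating at $i$. By \eqref{eq:mom}, the Gram matrix of these two symbols has diagonal entries $1+o(1)$ and off-diagonal entries $-\frac12\sqrt{R/\gamma}\,\av{\sigma f_0^2}=o(1)$. Hence
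\begin{equation}
\label{eq:low}
v_0(i)^2/\gamma+R\xi^2\le\norm{z_0}^2+o(1).
\end{equation}
Since $\sigma f_0\le1/b$, we have $\norm{\nabla^2v_0}\le1/b$. Thus $|\nabla v_0(j)-\xi|\le\sqrt R/b$ on $Q$, and
\begin{equation}
\label{eq:flat}
\sum_{j=i}^{i+R-1}\big(\nabla v_0(j)-\xi\big)^2\le R^2/b^2=4/\varphi^2=o(1).
\end{equation}
For the high frequencies we have $\norm{\nabla v_1}=\norm{z_1}$, and $\norm{v_1}_\infty^2=O(1/\eta)=o(R)$ by \eqref{eq:mult}. As $\xi=O(R^{-1/2})$, we get
\begin{equation}
\label{eq:cross}
\begin{split}
\sum_{j=i}^{i+R-1}\big(\xi+\nabla v_1(j)\big)^2&\le R\xi^2+\norm{z_1}^2+2\xi\big(v_1(i+R)-v_1(i)\big)\\
&=R\xi^2+\norm{z_1}^2+o(1).
\end{split}
\end{equation}
Also $v_1(i)=o(\sqrt\gamma)$. Combining \eqref{eq:low}, \eqref{eq:flat} and \eqref{eq:cross} gives
\begin{equation}
\label{eq:key}
\frac{v(i)^2}\gamma+\sum_{j=i}^{i+R-1}\big(\nabla v(j)\big)^2\le1+o(1).
\end{equation}

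In particular $v=O(\sqrt n)$ on $Q$. For $u=\chi v$ we have $\nabla u(j)=\chi(j)\nabla v(j)+v(j+1)\nabla\chi(j)$. The squares of the last term sum to $O(R/n)=o(1)$ over $i\le j<i+R$. So \eqref{eq:key} also holds for $u$, and $u(i+R)=u(i)+O(\sqrt R)$.

Let $w$ agree with $u$ on $Q$, vanish at $0$ and $n+1$, and be affine on $[0,i]$ and on $[i+R,n+1]$. The energy of the two affine pieces is
\[
\frac{u(i)^2}i+\frac{u(i+R)^2}{n+1-i-R}=\frac{n\,u(i)^2}{i(n-i)}+o(1)\le\frac{u(i)^2}\gamma+o(1),
\]
because $i/n$ lies within $o(1)$ of $I_\nu$. Therefore $\En(w)\le1+o(1)$.

Proposition~\ref{pro:local}, \eqref{eq:Tsmall} and \eqref{eq:trF} now prove the lower bound, since $\varepsilon$ is arbitrary.

\emph{Step 3: the construction.}
Here $1\le R\le n$ is arbitrary again. Fix $\varepsilon\in(0,1)$ and $r\in\mathbb N$; constants may depend on both. Divide the chain into $r$ consecutive blocks whose lengths differ by at most one. On block $\nu$ use \eqref{eq:par} with $h$ equal to the maximum of $x(1-x)$ on $[\frac{\nu-1}r,\frac\nu r]$. Then $\gamma_i\le(1+o(1))\gamma$ on this block.

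Number the sites of the block by $1,\dots,\ell$. Let $s\mapsto\bar s$ be the $2\ell$--periodic map from $\Z$ onto the block with $\bar s=\overline{1-s}=s$ for $1\le s\le\ell$. It satisfies $|\overline{s+j}-\bar s|\le j$. On the block put
\[
D_\nu=aI+\frac12\sum_{s=1}^{2\ell}\sum_{j=1}^Rb_j\,(e_{\overline{s+j}}-e_{\bar s})(e_{\overline{s+j}}-e_{\bar s})^*,
\]
where $b_j=1/(\pi j^2)$ for $j<R$ and $b_R=1/(\pi R^2)+b/R^2$. The direct sum $D$ of the $D_\nu$ consists of grounded dampers and dampers between two masses at distance at most $R$.

The effective resistance $(e_i-e_j)^*K^{-1}(e_i-e_j)$ is at most $|i-j|$. So block $\nu$ contributes to $\Tr(DK^{-1})$ at most
\begin{equation}
\label{eq:cost}
\ell\Big((1+o(1))\,a\gamma+\sum_{j=1}^Rjb_j\Big)\le\ell\Big((1+o(1))\varphi+\frac{1+\log R}\pi\Big).
\end{equation}

Let $\theta_l=\pi l/\ell$ for $0\le l<\ell$. The sequences $\cos(\theta_l(s-\frac12))$ are unchanged when $s$ is replaced by $\bar s$. Their restrictions to the block form an orthogonal eigenbasis of $D_\nu$, with eigenvalues $\hat d(\theta_l)$, where
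\[
\hat d(\theta)=a+\frac b{R^2}\,\sigma(R\theta)+H(\theta),\qquad H(\theta)=\sum_{j=1}^R\frac{\sigma(j\theta)}{\pi j^2}.
\]
For $0\le\theta\le\varepsilon/R$ we have $\hat d(\theta)\ge a+(1-\varepsilon)b\theta^2$. Hence
\begin{equation}
\label{eq:sumlow}
\sum_{\theta_l\le\varepsilon/R}\frac1{\hat d(\theta_l)}\le\frac1a+\frac\ell\pi\int_0^\infty\frac{\deri\theta}{a+(1-\varepsilon)b\theta^2}=\frac{\ell\varphi}{\sqrt{1-\varepsilon}}+O(n).
\end{equation}
For $\varepsilon/R<\theta\le\pi$, the terms with $j\le\min(R,\pi/\theta)$ show that $H(\theta)\ge4\pi^{-3}\varepsilon\theta$. The Fourier series $\sum_{j\ge1}\sigma(j\theta)/(\pi j^2)=\theta-\theta^2/(2\pi)$ shows that $\theta-H(\theta)\le\theta^2/(2\pi)+4/(\pi R)$. Therefore
\[
\frac1{\hat d(\theta)}\le\frac1\theta+\frac{\theta-H(\theta)}{\theta H(\theta)}\le\frac1\theta+C\Big(1+\frac1{R\theta^2}\Big).
\]
The right hand side is decreasing and is $O(R)$ at $\theta=\varepsilon/R$. Comparison with its integral gives
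\begin{equation}
\label{eq:sumhigh}
\sum_{\theta_l>\varepsilon/R}\frac1{\hat d(\theta_l)}\le\frac\ell\pi\log R+O(n).
\end{equation}

Sum \eqref{eq:cost}, \eqref{eq:sumlow} and \eqref{eq:sumhigh} over the blocks and apply Theorem~\ref{thm:two}(a). If $\beta_r$ is the upper Riemann sum for $\beta$ with $r$ equal intervals, we obtain
\[
J_p(s_pD)\le(1+o(1))\,c_p\,n\Big(\frac{\beta_r\,\rho}{\sqrt{1-\varepsilon}}+\frac{\log n}\pi\Big).
\]
It remains to let $r\to\infty$ and $\varepsilon\to0$.
\end{proof}

\begin{remark}
\label{rem:threshold}
By \eqref{eq:freechain}, the ratio of the optimum over $\DD_R$ to the unrestricted optimum \eqref{eq:free} is asymptotic to
\[
1+\pi\beta\Big(\frac n{R\log^4n}\Big)^{1/4}.
\]
It stays bounded if and only if $R\ge cn/\log^4n$ for some $c>0$. It tends to $1$ if and only if $R\log^4n/n\to\infty$.
\end{remark}

The orders of magnitude do not depend on the chain being uniform. The next theorem needs no regularity of the coefficients.

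\begin{theorem}
\label{thm:rough}
For a chain with fixed ends whose masses and stiffnesses lie in $[1/\Lambda,\Lambda]$,
\[
\inf_{\DD_0}J_p\asymp c_p\,n^{3/2},\qquad\inf_{\DD_R}J_p\asymp c_p\big(n\log n+n^{5/4}R^{-1/4}\big)\quad(1\le R\le n),
\]
with constants that depend only on $\Lambda$.
\end{theorem}
\begin{proof}
For general $M$, Theorem~\ref{thm:two}(a) reads $J_p(s_pD)\le\frac{c_p}2\big(\Tr(MD^{-1})+\Tr(DK^{-1})\big)$. Each trace is at most $\Lambda$ times its value for the uniform chain. So the designs for the uniform chain give the upper bounds.

By the minimax principle, \eqref{eq:free} is of order $c_pn\log n$ for $n\ge2$. It thus remains to consider large $n$ and $0\le R\le n/\log n$.

Let $t(0)=0$ and $\nabla t(j)=1/k_{j,j+1}$, so that $Lt=0$. Take a nonzero smooth $\psi\colon\R\to[0,1]$ with compact support in $(0,1)$, and put $\chi(j)=\psi(t(j)/t(n+1))$. By Taylor's formula, $\chi$ is a cutoff. Its support is at distance at least $cn$ from both ends, and $\sum_j\chi(j)^2\asymp n$. We apply Proposition~\ref{pro:local} with $F=\chi T\chi$.

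For $R=0$ take $T=\sqrt n\,I$. Then $\Tr F\asymp n^{3/2}$ and $\norm{Fz}_\infty=O(\sqrt n)$. Affine extension from a single site gives \eqref{eq:ext} with $\lambda=O(1)$.

For $R\ge1$ take $T=(a+bL)^{-1}$, with $h=1$ in \eqref{eq:par}. Then $\norm T\le1/a=o(n)$. Comparison of quadratic forms with the uniform chain gives $T_{jj}\ge\Lambda^{-2}\av{f_0}$, so $\Tr F\ge cn^{5/4}R^{-1/4}$. For $v=T\chi z$ with $\norm z\le1$, the spectral theorem gives
\[
\norm v\le1/a,\qquad\En(v)\le1/(ab),\qquad\norm{Lv}\le1/b .
\]
We apply the elementary Agmon inequality $\norm y_\infty^2\le C\norm y\norm{\nabla y}$ twice: to $y=v$, and to the spring forces $y(j)=k_{j,j+1}\nabla v(j)$, for which $\nabla y(j-1)=-m_j(Lv)(j)$. This yields
\[
\norm v_\infty^2\le Ca^{-3/2}b^{-1/2}=4Cn,\qquad\norm{\nabla v}_\infty^2\le Ca^{-1/2}b^{-3/2}=4C/R .
\]
Hence \eqref{eq:key} holds with $O(1)$ on the right. The extension used after \eqref{eq:key} gives \eqref{eq:ext} with $\lambda=O(1)$.
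\end{proof}

\section{Local damping of the square lattice}
\label{sec:square}
Now consider the uniform lattice with $d=2$. Its frequencies are comparable to $|l|/n$, $l\in\{1,\dots,n\}^2$, so the unrestricted optimum \eqref{eq:free} is of order $c_pn^2$.

Fix a finite set $Q\subset\Z^2$ that contains two neighbouring sites. A \emph{copy} of $Q$ is its image under a translation and a rotation by a multiple of $\pi/2$. Let $\DD_Q$ be the set of sums of matrices $gg^*$, where each $g\in\R^B$ is supported in a copy of $Q$. For $y\in\R^Q$ put
\[
\capa(y)=\inf\{\En(w)\colon w\text{ finitely supported in }\Z^2,\ w=y\text{ on }Q\}.
\]
Define $\capa_r(y)$ in the same way, with $w$ supported within distance $r$ of $Q$. These are quadratic forms on $\R^Q$, and $\capa_r\to\capa$ uniformly on bounded sets. The usual logarithmic test function gives $\capa_r(1)=O(1/\log r)$. So $\capa$ vanishes on the constants. It is positive on all other $y$, as one sees by joining two sites of $Q$ by a path. Thus
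\[
\alpha=\max_{\xi\in\R^2,\ |\xi|=1}\capa(x\mapsto\xi\cdot x)
\]
is a positive number.

\begin{theorem}
\label{thm:square}
For the uniform $n\times n$ lattice and a fixed set $Q$ as above,
\[
\inf_{D\in\DD_Q}J_p(D)=(1+o(1))\,c_p\,n^2\sqrt{\frac{\log\log n}{2\pi\alpha}}\qquad(n\to\infty),
\]
uniformly in $0<p\le1$.
\end{theorem}
\begin{proof}
Put
\[
\tau=\sqrt{\frac{\log\log n}{2\pi\alpha}},\qquad a=\frac1{\log n},\qquad b=\frac{\alpha\tau}2,\qquad f_0=\frac1{a+b\sigma}.
\]
Since $\sigma(\theta)\asymp|\theta|^2$ and $\sigma(\theta)=|\theta|^2+O(|\theta|^4)$, polar coordinates give
\begin{equation}
\label{eq:mom2}
\av{f_0}=\frac{\log(b/a)+O(1)}{4\pi b}\sim\tau,\qquad\av{f_0^2}=O\Big(\frac1{ab}\Big)=o(\log n).
\end{equation}

\emph{Lower bound.} Let $\psi\colon\R^2\to[0,1]$ be smooth with compact support in $(0,1)^2$. Put $\chi(x)=\psi(x/n)$, $T=(a+bL)^{-1}$ and $F=\chi T\chi$. Then $\norm T=\log n$ and $\Tr F\sim\tau n^2\int\psi^2$. Since $\int\psi^2$ can be arbitrarily close to $1$, it suffices to verify \eqref{eq:ext} with $\lambda=1+o(1)$.

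We need only consider a copy of $Q$ that contains a point $x_0$ of the support of $\chi$. Its distance from the fixed sites is at least $cn$. Let $\norm z\le1$, let $v=T\chi z$, and let $\xi\in\R^2$ consist of the two forward differences of $v$ at $x_0$.

The Gram matrix of the symbols $(\ee^{\ii\theta_j}-1)f_0$, $j=1,2$, has diagonal entries
\[
\tfrac12\av{\sigma f_0^2}\le\av{f_0}/(2b)=1/\alpha+o(1).
\]
Its off-diagonal entries are $\av{(1-\cos\theta_1)(1-\cos\theta_2)f_0^2}\le b^{-2}=o(1)$. So $\alpha|\xi|^2\le1+o(1)$. All second differences of $v$ are bounded by $1/b=o(1)$. Also $\norm v_\infty^2=o(\log n)$, by \eqref{eq:mult} and \eqref{eq:mom2}. Consequently, on the copy of $Q$,
\[
(Fz)(x)=\chi(x_0)v(x_0)+\chi(x_0)\,\xi\cdot(x-x_0)+o(1),
\]
uniformly in $x_0$ and $z$.

We extend the three terms separately, with supports within distance $r=cn/2$ of the copy. The constant term needs energy $o(\log n)\capa_r(1)=o(1)$. The linear term needs at most $\alpha|\xi|^2+o(1)$, and the remainder needs $o(1)$. The triangle inequality for $\En^{1/2}$ gives \eqref{eq:ext}.

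\emph{Upper bound.} Let $\xi_*$ attain the maximum in the definition of $\alpha$, and let $y_*(x)=\xi_*\cdot x$. Define $g\in\R^Q$ by $g^*y=\alpha^{-1/2}\capa(y_*,y)$, where $\capa(\cdot,\cdot)$ is the associated bilinear form. Then
\begin{equation}
\label{eq:g}
(g^*y)^2\le\capa(y),\qquad\sum_xg(x)=0,\qquad\sum_xg(x)\,x=\sqrt\alpha\,\xi_* .
\end{equation}
The last identity holds because $\xi_*$ is an eigenvector, with eigenvalue $\alpha$, of the quadratic form $\xi\mapsto\capa(x\mapsto\xi\cdot x)$.

Let $g_1=g$ and let $g_2$ be its rotation by $\pi/2$. By \eqref{eq:g}, their Fourier transforms satisfy $|\hat g_1|^2+|\hat g_2|^2=\alpha|\theta|^2+O(|\theta|^3)$. Let $D$ be the compression to $B$ of the multiplier with symbol
\[
\hat d=a+\sigma+\tfrac\tau2\big(|\hat g_1|^2+|\hat g_2|^2\big).
\]
Thus $D=aI+K+\frac\tau2\sum g'g'^*$, where $g'$ runs over the restrictions to $B$ of the translates of $g_1$ and $g_2$. At most $2n^2+O(n)$ of these are nonzero. Since $Q$ contains two neighbours, $D\in\DD_Q$.

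By \eqref{eq:g}, $(g'^*w)^2\le\En(w)$ for all $w\in\R^B$, that is, $g'^*K^{-1}g'\le1$. Together with \eqref{eq:green2} this gives
\[
\Tr(DK^{-1})\le\tau n^2+O(n^2).
\]
The formula $(D^{-1})_{xx}=\sup_{u\in\R^B}\big(2u(x)-u^*Du\big)$ shows that $(D^{-1})_{xx}\le\av{1/\hat d}$. Given $\varepsilon\in(0,1)$, we have $\hat d\ge(1-\varepsilon)(a+b\sigma)$ in a neighbourhood of $\theta=0$ that does not depend on $n$. Outside it we use $\hat d\ge\sigma$. Hence $\av{1/\hat d}\le\av{f_0}/(1-\varepsilon)+O(1)$. As $\varepsilon$ is arbitrary, $\Tr D^{-1}\le(1+o(1))\tau n^2$. Theorem~\ref{thm:two}(a) completes the proof.
\end{proof}

\section{Examples}
\label{sec:examples}
All designs in this paper depend on $p$ only through the common factor $s_p$ of the viscosities. The first example spells out the results for the two kinds of dampers used in \cite{NTT}. The second shows that the loss in Theorem~\ref{thm:chain} comes from the short reach of the dampers and not from the sparsity of $D$.

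\begin{example}
Allow grounded dampers and dampers parallel to the springs.

On the uniform chain the optimum is asymptotic to $\beta c_pn^{5/4}$. Step 3 of the proof of Theorem~\ref{thm:chain} approaches it with piecewise constant approximations of the viscosity profiles
\[
\tfrac12s_p\,\gamma_i^{-3/4}\quad\text{(to the ground)},\qquad\tfrac12s_p\,\gamma_i^{1/4}\quad\text{(between neighbours)},
\]
where $\gamma_i=i(n+1-i)/(n+1)$. So the grounded dampers are strongest near the walls, and the others are strongest in the middle.

On the square lattice take for $Q$ a pair of neighbours. Their effective resistance in $\Z^2$ is $\av{|\ee^{\ii\theta_1}-1|^2/\sigma}=\frac12$, so $\alpha=2$. The design in the proof of Theorem~\ref{thm:square} then uses only the two allowed kinds of dampers, and the optimum is asymptotic to $c_pn^2\sqrt{(\log\log n)/(4\pi)}$.
\end{example}

\begin{example}
Consider the uniform chain with $n=2^m-1$. For $1\le i\le n$, let $i'$ be obtained from $i$ by replacing its last binary digit $1$ with $0$. Put $e_0=0$ and
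\[
D=\sum_{i=1}^n(e_i-e_{i'})(e_i-e_{i'})^* .
\]
These $n$ dampers form a tree rooted at the ground, namely Fenwick's binary indexed tree \cite{Fen}. The entry $(D^{-1})_{ii}$ is the depth of $i$, which is the number of ones in its binary expansion. Therefore
\[
\Tr D^{-1}=m2^{m-1},\qquad\Tr(DK^{-1})\le\sum_{i=1}^n(i-i')=m2^{m-1}.
\]
Theorem~\ref{thm:two}(a) gives $J_p(s_pD)\le c_p\,m2^{m-1}$. By \eqref{eq:freechain}, this bound is asymptotically $\pi/(2\log2)<2.27$ times the unrestricted optimum.

So $n$ identical dampers of suitable lengths come within a constant factor of \eqref{eq:free}. By Remark~\ref{rem:threshold}, no number of dampers of length $o(n/\log^4n)$ can do so.
\end{example}

\end{document}
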